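# The Sample Complexity of Discovering Dense Random Networks with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long a time series must be for a directed network to be discovered in the Gaussian process model of Dezfouli, Bonilla and Nock. The network has $N$ nodes and is drawn from the model's prior at any fixed arc density and gain, so it is dense, cyclic and possibly unstable. The hyperparameters are known, and the time covariance has a bounded spectrum with variance bounded below. We prove that the relative mean squared error can vanish as $N\to\infty$ if and only if the number $T$ of time points satisfies $T/N\to\infty$, and that a polynomial-time convex program achieves this. For $T=\alpha N$ with $\alpha$ large, its limiting error is $O(\log\log\alpha/\log\alpha)$. On the complete graph with Gaussian weights, every estimator has limiting error at least of order $1/\log\alpha$. The key step is a rigidity theorem: a circular element $c$ is stably determined by $c+c^*$ and $cc^*$. It also shows that a random first-order Gaussian moving average, unidentifiable in every finite dimension, can be estimated consistently as its dimension grows.

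## 1 Introduction

Gene regulation, brain activity and regional prices are all described by networks whose arcs have a direction and form feedback loops. Usually the arcs are hidden and only the signals at the nodes are recorded. Guarantees for recovering the arcs of a linear model typically rest on acyclicity, sparsity, non-Gaussian noise or interventions. Some such help is needed, since one covariance matrix has about half as many free entries as a directed network.

Dezfouli, Bonilla and Nock [1] proposed a Gaussian model that uses none of these. Each node follows a Gaussian process trend, and the signal it sends to other nodes is corrupted by noise. They fitted the model by variational inference and studied the numerical stability of its likelihood. They did not determine whether the data contain enough information to recover the network, or how much data this would take.

**Main contribution.** We answer both questions for dense networks drawn from their prior, assuming known hyperparameters and a spectral condition (K) on the kernel. Recovery with vanishing relative error is possible exactly when $T/N\to\infty$. No stability condition is required. For $T=\alpha N$ and $N\to\infty$, the optimal error in the worst case over the arc density is $1/\log\alpha$, up to a factor $\log\log\alpha$. On the complete graph, the number of time points per node is therefore exponential in the inverse of the target error, although the covariance of the data is learned at the usual parametric rate.

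**Inference.** The data give noisy versions of $X+X^\top$ and $XX^\top$, where $X$ is a rotated and rescaled copy of the network. Recovering $X$ is a quadratic factorization problem. We solve it with one convex program, built from the approximate null vectors of a matrix polynomial at complex arguments.

**Theoretical analysis.** Both bounds come from the approximate eigenvectors of a large non-normal random matrix. These vectors can be read from the data, but they crowd into a subspace of small relative dimension. The crowding confines the ambiguity of the factorization, and it sets in only logarithmically as the noise decreases.

We state the model in §2, reduce it to a factorization problem in §3 and give the estimator in §4. The theorems are in §5, followed by related work in §6 and a discussion in §7. The appendix (§8) contains all proofs.

## 2 Model Specification

At each of $T$ times we observe $y(t)\in\mathbb R^N$, where
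$$y(t)=f(t)+\xi_y(t),\qquad f(t)=\zeta(t)+B\,[f(t)+\xi_f(t)].\tag{1}$$
The coordinates of $\zeta$ are independent centered Gaussian processes with kernel $\kappa$. The noises $\xi_f,\xi_y$ are Gaussian, independent across nodes and times and of everything else, with variances $\sigma_f^2,\sigma_y^2>0$. We write $\mathcal D$ for the data.

Let $\lambda_1,\dots,\lambda_T$ be the eigenvalues of the matrix $[\kappa(t,t')]$, with mean $\bar\lambda$. The upper bound assumes that, for a constant $\kappa_0$,
$$\max_t\lambda_t\le\kappa_0,\qquad \nu:=\frac1T\sum_t(\lambda_t-\bar\lambda)^2\ge\frac1{\kappa_0}.\tag{K}$$
This holds for a fixed squared exponential kernel at times $1,\dots,T$. The lower bounds hold for every kernel.

### 2.1 Prior over Network Parameters

The network is $B=A\odot W$, with zero diagonal and independent entries
$$A_{ij}\sim\mathrm{Bern}(\rho),\qquad W_{ij}\sim\mathcal N(0,\sigma_w^2),\qquad \sigma_w^2=\frac{g^2}{\rho N}.$$
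The density $\rho\in(0,1]$ and the gain $g>0$ are fixed as $N\to\infty$. The prior settings of [1] correspond to $\rho=1/2$ and $g=1$. The matrix $I-B$ is almost surely invertible, since given $A$ its determinant is a nonzero polynomial in $W$.

We write $\tau$ for the normalized trace, $\|x\|_p=\tau(|x|^p)^{1/p}$, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the unnormalized Frobenius norm. A *circular element* is $c=(s_1+is_2)/\sqrt2$, where $s_1,s_2$ are free standard semicircular elements [2].

We use two standard facts about the prior. First, $\|B/g\|\to2$ in probability [3]. Second, by the moment method, the normalized trace of each word in $B/g$ and $B^\top/g$ converges in probability to the trace of the same word in $c$ and $c^*$ (see [4]). We call this convergence in $*$-moments.

### 2.2 Inference Task

Given $\mathcal D$ and the hyperparameters $(\kappa,\sigma_f,\sigma_y,\rho,g)$, we seek an estimator with small relative risk
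$$\mathcal R(\hat B)=\frac{\mathbb E\|\hat B-B\|_F^2}{g^2N}.$$
The expectation is over the network and the data. The zero estimator has risk tending to $1$.

## 3 Moments Given Network Parameters

Put $M=I-B$, $G=M^{-1}$, $K=GG^\top$ and $S=G+G^\top$. Rotating the time axis to the eigenbasis of the kernel gives, conditionally on $B$, independent vectors $y_t\sim\mathcal N(0,\Sigma_t)$. Since $GB=G-I$,
$$\Sigma_t=(\lambda_t+\sigma_f^2)K-\sigma_f^2S+(\sigma_f^2+\sigma_y^2)I,$$
$$C_t:=M\Sigma_tM^\top=\lambda_tI+\sigma_f^2BB^\top+\sigma_y^2MM^\top.\tag{2}$$
Unbiased estimators of $K$ and $S$ are therefore
$$\hat K=\frac1{T\nu}\sum_t(\lambda_t-\bar\lambda)y_ty_t^\top,\qquad 
\hat S=\frac1{\sigma_f^2}\Big[(\bar\lambda+\sigma_f^2)\hat K+(\sigma_f^2+\sigma_y^2)I-\frac1T\sum_ty_ty_t^\top\Big].$$
These matrices can be badly conditioned, so we whiten them:
$$J=\hat K^{-1/2},\qquad s=\frac{2I-J\hat SJ}{g},\qquad q=\frac{I-J\hat SJ+J^2}{g^2}.\tag{3}$$
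We show in §8.3 that $s\approx X+X^\top$ and $q\approx XX^\top$, where $X$ is an orthogonal conjugate of $B/g$.

## 4 Convex Inference

For self-adjoint $s,q$, a small $\epsilon>0$ and $z\in\mathbb C$, define
$$P_z=q-zs+z^2,\qquad D_z=(P_z^*P_z+\epsilon^2)^{-1/2},\qquad \theta=\frac{24\log\log(1/\epsilon)}{\log(1/\epsilon)},$$
$$\mathcal L(Y)=\int_{|z|\le1-\theta}\|(Y^*-z)D_z\|_4^4\,d^2z.\tag{4}$$

To motivate (4), note that $P_z\approx(X-z)(X^\top-z)$. If $P_zx$ is very small, then either $(X^\top-z)x$ is small or it is an approximate eigenvector of $X$. For a circular element the second alternative forces the first (Lemma 6). The objective asks that all such vectors $x$ be approximate eigenvectors of $Y^\top$.

The estimator $\hat B_\alpha$ takes $\epsilon=\alpha^{-1/3}$ and has three steps.

1. Compute (3). Return $0$ if $\hat K$ is not positive definite or $\max(\|s\|,\|q\|)>10$.
2. Find a real matrix $Y$ that minimizes $\mathcal L$ over $\|Y\|\le3$, up to additive error $1$.
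3. Return $gJ^{-1}YJ$ with its singular values truncated at $4g$.

The objective is convex. Its integrand is $\mathrm{poly}(\alpha)$-Lipschitz in $z$, and in $Y$ for the norm $\|\cdot\|_2$. A Riemann sum with $\mathrm{poly}(\alpha)$ nodes and $\mathrm{poly}(\alpha)$ projected gradient steps therefore suffice. Counting eigendecompositions as cubic, the total cost is $O(T^3+N^3\,\mathrm{poly}(\alpha))$ arithmetic operations.

## 5 Sample Complexity

**Theorem 1 (Upper bound).** *Assume (K). There are $\alpha_0,C$, depending only on $(g,\sigma_f,\sigma_y,\kappa_0)$, such that for every fixed $\rho\in(0,1]$ and $\alpha\ge\alpha_0$, if $T\ge\alpha N$ then*
$$\limsup_{N\to\infty}\mathcal R(\hat B_\alpha)\le C\,\frac{\log\log\alpha}{\log\alpha}.$$

**Theorem 2 (Lower bounds).** *There is $C$, depending only on $(\rho,g,\sigma_f,\sigma_y)$, such that for every kernel, every fixed $\alpha\ge2$, all $T\le\alpha N$ and all estimators $\hat B$:*

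*(i) $\liminf_{N\to\infty}\mathcal R(\hat B)\ge1/(C\alpha)$;*

*(ii) if $\rho=1$, then $\liminf_{N\to\infty}\mathcal R(\hat B)\ge1/(C\log\alpha)$.*

(Proofs in §8.3 and §8.4.) For $\rho=1$ under (K), the ratio $T/N$ needed for a small limiting risk $\delta$ thus lies between $\exp(1/(C\delta))$ and $\exp(C\delta^{-1}\log(1/\delta))$. The lower bounds apply to the exact posterior mean and to every variational approximation of it.

**Corollary 3.** *Assume (K), and fix $\rho\in(0,1]$ and $g>0$. Estimators with $\mathcal R\to0$ as $N\to\infty$ exist if and only if $T/N\to\infty$. In that case $\hat B_\alpha$ is such an estimator when $\alpha$ grows slowly enough, and thresholding it misclassifies a vanishing expected fraction of the entries of $A$.*

Theorem 1 rests on the following statement, which does not refer to the model.

**Theorem 4 (Rigidity).** *There are absolute constants $\epsilon_0,C>0$ with the following property. Let $c$ be a circular element of a tracial von Neumann algebra, let $0<\epsilon\le\epsilon_0$, and let $s,q$ be self-adjoint with*
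$$\|s-(c+c^*)\|\le\epsilon,\qquad\|q-cc^*\|\le\epsilon.$$
*Define $\theta$ and $\mathcal L$ as in §4. If $\|Y\|\le3$ and $\mathcal L(Y)\le\mathcal L(c)+1$, then*
$$\tau\big(\mathbf 1_{(\theta^2,\infty)}(|Y-c|)\big)\le C\theta.$$
*In particular, $c$ belongs to the von Neumann algebra generated by $c+c^*$ and $cc^*$.*

(Proof in §8.2.) The theorem also bears on a classical obstruction in time series. Second-order statistics cannot tell whether a root of a moving average lies inside or outside the unit circle. For the following random system, that ambiguity becomes negligible in high dimension.

**Corollary 5.** *Let $X\in\mathbb R^{N\times N}$ have independent $\mathcal N(0,1/N)$ entries, let $\xi_t\sim\mathcal N(0,I)$ be independent, and observe*
$$y_t=(X+I)\xi_t+(X-I)\xi_{t-1},\qquad t=1,\dots,T.$$
*Almost surely, at least $2^{N/2}$ real matrices give the process exactly the same law as $X$ does. Nevertheless, for large fixed $\alpha$ and $T\ge\alpha N$, a polynomial-time estimator satisfies*
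$$\limsup_{N\to\infty}\mathbb E\|\hat X-X\|_2^2\le C\,\frac{\log\log\alpha}{\log\alpha}.$$

(Proofs of both corollaries in §8.5.)

## 6 Related Work

Equal noise variances identify acyclic Gaussian models [5], and efficient algorithms are known for them [6]. With cycles, the Gaussian literature describes equivalence classes [7] or gives conditions for generic identifiability of simple graphs [8]. Finite-sample guarantees for cyclic models have been obtained using interventions [9] or non-Gaussian noise [10]. We know of no earlier recovery guarantee for model (1).

Real square factorizations of positive semidefinite matrix polynomials were characterized by Hanselka and Sinn [11]. Gift and Woerdeman [12] computed them through a Riccati equation. These results concern exact coefficients, whereas Theorem 4 tolerates noise that does not shrink with the dimension. The non-identifiability in Corollary 5 is the classical flipping of roots [13].

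Several tools come from random matrix theory. The triangular model of a circular element is due to Dykema and Haagerup [14, 15], and resolvent computations for related triangular operators appear in [16, 17]. Lemma 7 was suggested by the product formula for Ginibre eigenvector overlaps of Chalker and Mehlig [18] and Bourgade and Dubach [19]. The overlap decay behind Lemma 6(b) has a much finer finite-dimensional counterpart, due to Cipolloni, Erdős and Xu [20]; we give a short direct proof of the version we need. The lower bounds use the van Trees inequality with parameter-dependent weights, as in Gill and Levit [21].

## 7 Conclusion & Discussion

Under (K), model (1) determines a dense random directed network from a number of time points barely exceeding linear in $N$, whether or not the network is stable. On the complete graph, high accuracy is exponentially expensive.

The results have limits. The upper and lower bounds differ by a factor $\log\log\alpha$. The logarithmic lower bound is proved only for $\rho=1$, and for $\rho<1$ an estimator that exploits the zeros may converge faster. We let $N\to\infty$ before $\alpha\to\infty$, and our $\alpha_0$ is far too large to guide practice. We also assume known hyperparameters, and we do not show that the variational algorithm of [1] attains Theorem 1.

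## 8 Appendix: Proofs

### 8.1 Helper bounds for the circular element

In §8.1 and §8.2 all constants are absolute. Inner products are linear in the second argument. Put
$$a_z=c-z,\qquad b_z=c^*-z,\qquad \Phi_z=\Phi_{z,\eta}=\eta^2(a_z^*a_z+\eta^2)^{-1}.$$
The positive number $m=\tau(\Phi_z)/\eta$ solves the standard equation $1/m=m+\eta+|z|^2/(m+\eta)$ (see [22]). Hence $m\le1$ and $(m+\eta)^2\ge1-|z|^2$, which give
$$\tau(\Phi_z)\le\eta\ \text{ for all }z,\eta,\qquad \tau(\Phi_z)\ge\eta/2\ \text{ for }|z|\le\tfrac34,\ \eta\le\tfrac1{10}.\tag{5}$$
In particular, the spectral distributions of $|a_z|$ and $|b_z|$ give mass at most $2\eta$ to $[0,\eta]$.

**Lemma 6.** *(a) If $0<\theta<1$, $|z|\le1-\theta$ and $\epsilon>0$, then*
$$b_z^*b_z\preceq C(\theta\epsilon)^{-4/3}\big(b_z^*a_z^*a_zb_z+\epsilon^2\big).$$
*(b) If $0<\eta\le1$, then $\ \mathfrak f_\eta:=\big\|\int_{|z|\le1}\Phi_{z,\eta}\,d^2z\big\|_2\le C\eta\sqrt{\log(2/\eta)}$.*

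**Proof.** On full Fock space, $c=\ell_1+\ell_2^*$ for two creation operators [2]. It generates a II$_1$ factor, which contains no nonzero compact operator. Passing to the Calkin algebra therefore gives a faithful representation of $C^*(c)$ in which
$$c=V_1+V_2^*,\qquad V_i^*V_j=\delta_{ij},\qquad V_1V_1^*+V_2V_2^*=1.$$
Operator inequalities can be checked in this representation. For all $z,w\in\mathbb C$,
$$(V_1-w)(V_1-z)^*=(V_1-z)^*(V_1-w)-V_2V_2^*=a_z^*a_w-a_z^*V_2^*-V_2a_w.\tag{6}$$
The same identity holds with $a$ replaced by $b$ and with $V_1,V_2$ exchanged.

(a) Fix a vector $x$ and set
$$v=b_zx,\quad h=a_zv,\quad u=(V_1^*-\bar z)v,\quad p=V_2^*v,\quad\omega=(V_2^*-\bar z)x,$$
$$\beta_0=\langle x,v\rangle,\qquad\beta_1=\langle V_1^*x,v\rangle,\qquad\beta_2=\langle x,p\rangle,\qquad\delta=z-\bar z.$$
We have $\|v\|\le3\|x\|$ and $\|h\|\le3\|v\|$. The two versions of (6) with $w=z$ give
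$$\|u\|^2\le5\|v\|\|h\|,\qquad\|\omega\|^2=\|v\|^2-2\operatorname{Re}\beta_1.\tag{7}$$
Write $\simeq$ for equality up to $O(\mathcal E)$, where $\mathcal E=\|x\|(\|v\|\|h\|)^{1/2}$. Then
$$\beta_1+\beta_2-z\beta_0=\langle x,h\rangle\simeq0,\qquad \|v\|^2=\langle x,(c-\bar z)v\rangle\simeq\delta\beta_0,$$
$$\beta_0=\langle V_1^*x,V_1^*v\rangle+\langle V_2^*x,p\rangle\simeq\bar z\beta_1+z\beta_2+\langle\omega,p\rangle.$$
Eliminate $\beta_2$ and multiply by $\delta$. Since $-\delta^2=|\delta|^2$,
$$(1-z^2)\|v\|^2\simeq|\delta|^2\beta_1+\delta\langle\omega,p\rangle.$$
Take twice the real part, using (7) and $2\operatorname{Re}(1-z^2)=2(1-|z|^2)+|\delta|^2$:
$$2(1-|z|^2)\|v\|^2\simeq-|\delta|^2\|\omega\|^2+2\operatorname{Re}\big(\delta\langle\omega,p\rangle\big)\le\|p\|^2.$$
But $\|p\|^2=\|v\|^2-\|V_1^*v\|^2\simeq(1-|z|^2)\|v\|^2$. Hence $\theta\|v\|^2\le C\mathcal E$, that is,
$$\theta^2\|v\|^3\le C\|x\|^2\|h\|.$$
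If $\|h\|^2+\epsilon^2\|x\|^2=1$, this gives $\|v\|^2\le C(\theta\epsilon)^{-4/3}$, which is (a).

(b) Let $|z|,|w|\le1$, and let $v,v'$ be images of unit vectors under $\Phi_z^{1/2},\Phi_w^{1/2}$. Then $\|v\|,\|v'\|\le1$ and $\|a_zv\|,\|a_wv'\|\le\eta$. By (6), the vectors $u=(V_1^*-\bar z)v$ and $u'=(V_1^*-\bar w)v'$ have squared norms at most $3\eta$, and
$$\big|\langle u+(\bar z-\bar w)v,\ u'+(\bar w-\bar z)v'\rangle\big|\le3\eta.$$
So $|z-w|^2|\langle v,v'\rangle|\le C(\eta+\sqrt\eta\,|z-w|)$. With $|\langle v,v'\rangle|\le1$ and (5), this yields
$$\tau(\Phi_z^2\Phi_w^2)\le\tau(\Phi_z)\,\|\Phi_z^{1/2}\Phi_w^{1/2}\|^2\le\frac{C\eta^2}{\eta+|z-w|^2}.$$
Integrating in $z,w$ gives $\|\int_{|z|\le1}\Phi_{z,\eta}^2\,d^2z\|_2\le C\eta\sqrt{\log(2/\eta)}$. Now use the identity
$$\Phi_{z,\eta}=\int_\eta^\infty2\eta^2r^{-3}\,\Phi_{z,r}^2\,dr$$
and the triangle inequality, bounding $\Phi_{z,r}$ by $1$ for $r\ge1$. ∎

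**Lemma 7.** *Let $0<\theta\le1/10$. After enlarging the tracial algebra, there is a projection $e$ with $\tau(e)\ge1-5\theta$ such that, for all $n\ge0$, $z\in\mathbb C$ and $0<\eta\le1$,*
$$\|ec^n\|\le(n+1)(1-2\theta)^n,\qquad\tau(e\,\Phi_{z,\eta})\le2\eta^{1+\theta}.$$

**Proof.** We use the following facts from [14, §3, Theorem 4.4 and Lemma 4.10] and [15, Appendix A]. There is a tracial algebra containing $L^\infty[0,1]$, with trace-preserving conditional expectation $\mathsf E$ onto it, and an $L^\infty[0,1]$-valued circular element $\mathsf T$ such that
$$\mathsf E(\mathsf Tf\mathsf T^*)(t)=\int_t^1f,\qquad\mathsf E(\mathsf T^*f\mathsf T)(t)=\int_0^tf.$$
Each projection $\mathbf 1_{[0,t]}$ is $\mathsf T$-invariant. The compression of $\mathsf T$ to an interval of length $l$ is a copy of $\sqrt l\,\mathsf T$ over that interval. If $d\in L^\infty[0,1]$ is uniformly distributed on the unit disc, then $d+\mathsf T$ is circular.

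Put $\varrho=1-2\theta$, $t_1=1-\varrho^2$ and $t_2=t_1+\theta\varrho^2\le5\theta$. On $[0,t_1]$ let $d$ be uniformly distributed on the annulus $\varrho\le|z|\le1$. On each of $[t_1,t_2]$ and $[t_2,1]$ let it be uniformly distributed on the disc $|z|\le\varrho$. After a free product amalgamated over $W^*(c)$, we may assume $c=d+\mathsf T$. Set $e=\mathbf 1_{[t_2,1]}$ and $e_1=\mathbf 1_{[t_1,1]}$.

We have $e_1c^n=(e_1ce_1)^n$, and $e_1ce_1$ is $\varrho$ times a circular element of its corner. A circular element satisfies $\|c^n\|=\|\sum_{j=0}^nV_1^jV_2^{*(n-j)}\|\le n+1$. Since $e\le e_1$, the first bound follows.

For the second, let $\gamma=\eta\,\mathsf E[(a_z^*a_z+\eta^2)^{-1}]$ and $\tilde\gamma=\eta\,\mathsf E[(a_za_z^*+\eta^2)^{-1}]$, and put
$$u(t)=\eta+\int_0^t\tilde\gamma,\qquad v(t)=\eta+\int_t^1\gamma,\qquad k=\frac1{uv+|d-z|^2}.$$
The resolvent equation for operator-valued semicircular elements [2] reads
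$$\mathsf E\left[\begin{pmatrix}-i\eta&a_z\\a_z^*&-i\eta\end{pmatrix}^{-1}\right]=\begin{pmatrix}-iv&d-z\\\overline{d-z}&-iu\end{pmatrix}^{-1}.$$
Its diagonal entries give $\tilde\gamma=ku$ and $\gamma=kv$. Thus $u'=ku$ and $v'=-kv$, so $uv$ is constant and $k(t)$ depends on $t$ only through $d(t)$. Moreover,
$$1+\eta^{-2}\tau(\mathbf 1_{[t,1]}\Phi_z)=\frac{v(t)}\eta=\exp\int_t^1k.$$
By the choice of $d$, we have $\int_{t_2}^1k=(1-\theta)\int_{t_1}^1k\le(1-\theta)\int_0^1k$. Taking $t=t_2$ and $t=0$ and using (5) gives $\eta^{-2}\tau(e\Phi_z)\le(1+1/\eta)^{1-\theta}\le2\eta^{\theta-1}$. ∎

### 8.2 Proof of Theorem 4

Let $\Delta=Y-c$ and $\eta=(\theta\epsilon)^{2/3}$, and take $e$ from Lemma 7. Note that $P_z^*=P_{\bar z}$, $a_z^*=b_{\bar z}$ and $\|P_z-a_zb_z\|\le(1+|z|)\epsilon$. Consequently
$$\|\epsilon D_z\|\le1,\qquad\|a_zb_zD_z\|\le2+|z|,\qquad\|D_{\bar z}a_zb_z\|\le2+|z|.\tag{8}$$

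**Step 1: a resolution of the identity.** Let $P_z^+=D_z^2P_z^*$ and $P_z'=2z-s$. Since $1-P_zD_z^2P_z^*=\epsilon^2D_{\bar z}^2$, differentiation gives
$$\partial_{\bar z}P_z^+=\epsilon D_zL_zD_{\bar z},\qquad L_z:=\epsilon D_z(P_z')^*D_{\bar z}.$$
As $z\to\infty$, we have $P_z^+a_z=-1/z+O(|z|^{-2})$ and $\tau(P_z^+P_z')=2/z+O(|z|^{-2})$. Both $a_z$ and $P_z'$ are holomorphic, so Stokes' theorem gives
$$\int_{\mathbb C}\epsilon D_zL_zD_{\bar z}a_z\,d^2z=-\pi,\qquad\int_{\mathbb C}\|L_z\|_2^2\,d^2z=2\pi.\tag{9}$$
Therefore
$$\pi\|\Delta^*e\|_1\le\int_{\mathbb C}\epsilon\,\|\Delta^*D_z\cdot L_z\cdot D_{\bar z}a_ze\|_1\,d^2z.\tag{10}$$

**Step 2: the disc $|z|\le1-\theta$.** Lemma 6(a) and (8) give $\|b_zD_z\|\le C/\eta$. Using (8) again, $\|(a_z^*a_z+\eta^2)^{1/2}b_zD_z\|\le C$. Equivalently,
$$H_z:=b_zD_z^2b_z^*\preceq C\eta^{-2}\Phi_{z,\eta}.$$
By (5) and Lemma 7,
$$\|b_zD_z\|_4^4\le\|H_z\|\,\tau(H_z)\le C\eta^{-3},\qquad\|D_{\bar z}a_ze\|_4^4\le\|H_{\bar z}\|\,\tau(eH_{\bar z})\le C\eta^{\theta-3}.$$
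The first bound gives $\mathcal L(c)\le C\eta^{-3}$. Since $\Delta^*D_z=(Y^*-z)D_z-b_zD_z$, the hypothesis on $Y$ then gives
$$\int_{|z|\le1-\theta}\|\Delta^*D_z\|_4^4\,d^2z\le C\eta^{-3}.$$
Apply Hölder's inequality with exponents $(4,2,4)$, both in the trace and in $z$, and use (9). The disc contributes to (10) at most
$$C\epsilon\,\eta^{-3/2}\eta^{\theta/4}\le C\theta^{-1}\epsilon^{\theta/6}\le C\theta^3,$$
because $\epsilon^{\theta/6}=\log^{-4}(1/\epsilon)\le\theta^4$.

**Step 3: the region $|z|>1-\theta$.** By Lemma 7, the series $E_z=-\sum_{n\ge0}z^{-n-1}c^{*n}e$ converges. It satisfies $b_zE_z=e$ and $\|E_z\|\le|z|/(|z|-1+2\theta)^2$. By (8),
$$\|D_{\bar z}a_ze\|=\|D_{\bar z}a_zb_zE_z\|\le C\theta^{-2}.$$

Suppose $|z|\le4$. By (5), outside a projection of trace $C\epsilon^{1/4}$, the product $a_zb_z$ is bounded below by $2\sqrt\epsilon$, and so $P_z$ is bounded below by $\sqrt\epsilon$. Hence $\|\epsilon D_z\|_2^2\le C\epsilon^{1/4}$. For $|z|>4$ we have $\|D_z\|\le C|z|^{-2}$. Thus $\int_{\mathbb C}\|\epsilon D_z\|_2^2\,d^2z\le C\epsilon^{1/4}$.

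Since $\|\Delta\|\le5$, the Cauchy–Schwarz inequality and (9) bound the contribution of this region by $C\theta^{-2}\epsilon^{1/8}\le C\theta^3$.

**Step 4: conclusion.** We have shown that $\|\Delta^*e\|_1\le C\theta^3$. By Markov's inequality, $|\Delta^*e|$ has spectral mass at most $C\theta$ above $\theta^2$. The support of $\Delta^*(1-e)$ has trace at most $5\theta$, and the stated bound follows.

For the last claim, take $s,q$ exact and let $Y$ be the conditional expectation of $c$ onto $W^*(s,q)$. Conditional expectations contract $\|\cdot\|_4$, so $\mathcal L(Y)\le\mathcal L(c)$. Letting $\epsilon\to0$ gives $Y=c$. ∎

### 8.3 Proof of Theorem 1

**Lemma 8.** *Fix $\epsilon\le\epsilon_0$. Let $X,Y,s,q$ be random $N\times N$ matrices, with $s,q$ self-adjoint and $X$ converging to $c$ in $*$-moments in probability. Suppose that, with probability tending to one,*
$$\|X\|,\|Y\|\le3,\qquad\|s-X-X^*\|,\ \|q-XX^*\|\le\epsilon,\qquad\mathcal L(Y)\le\mathcal L(X)+1.$$
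*Then, with probability tending to one, at most $C\theta N$ singular values of $Y-X$ exceed $2\theta^2$, where $C$ is absolute.*

**Proof.** Take $C$ larger than the constant of Theorem 4, and suppose the claim is false. Along a subsequence we can select outcomes for which the displayed inequalities hold, all $*$-moments converge, and the conclusion fails. Pass to the tracial ultraproduct of the matrix algebras.

There $X$ becomes circular and the norm bounds persist. The inequality for $\mathcal L$ also persists, since continuous functional calculus commutes with the ultraproduct and the integrands in (4) are uniformly Lipschitz in $z$. Testing $|Y-X|$ against a continuous function between $\mathbf 1_{[2\theta^2,\infty)}$ and $\mathbf 1_{(\theta^2,\infty)}$ contradicts Theorem 4. ∎

Constants may now depend on $(g,\sigma_f,\sigma_y,\kappa_0)$. Write $\approx$ for equality up to $C\alpha^{-1/2}$ in operator norm. For large $\alpha_0$, such errors are smaller than $\epsilon=\alpha^{-1/3}$.

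With probability tending to one, $\|B\|\le3g$. Given such a $B$, the vectors $My_t$ are independent Gaussians with bounded covariances, by (2) and (K). The weights in $\hat K$ and $\hat S$ are also bounded. Bernstein's inequality and a $1/4$-net of the sphere give, with probability at least $1-Ce^{-N}$,
$$M\hat KM^\top\approx I,\qquad M\hat SM^\top\approx M+M^\top.$$

Let $F=JG$. Then $F^\top F=(M\hat KM^\top)^{-1}\approx I$, so $F\approx Q$ for an orthogonal matrix $Q$. Since $J=FM$ is symmetric,
$$J\approx QM,\qquad J^2\approx QMM^\top Q^\top,\qquad J\hat SJ\approx Q(M+M^\top)Q^\top.$$
For $X=QBQ^\top/g$ this gives $s\approx X+X^\top$ and $q\approx XX^\top$. The matrix $X$ has the $*$-moments of $B/g$ and is feasible for the convex program, so Lemma 8 applies.

Since $B$ commutes with $M$, we have $gXJ\approx QBM\approx JB$. Hence
$$gJ^{-1}YJ-B=J^{-1}\big[g(Y-X)J+E_0\big],\qquad\|E_0\|\le\epsilon.$$
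By (5) at $z=1/g$ and $J\approx QM$, with probability tending to one at most $C\theta N$ singular values of $J$ are below $\theta$. Combining this with Lemma 8,
$$gJ^{-1}YJ=B+E_1+E_2,\qquad\operatorname{rank}E_1\le C\theta N,\qquad\|E_2\|\le C\theta\le g.$$

At most $\operatorname{rank}E_1$ singular values of this matrix exceed $4g$, so truncation changes it by a matrix of at most that rank. Thus $\hat B_\alpha-B-E_2$ has rank at most $C\theta N$ and norm at most $8g$. It follows that $\|\hat B_\alpha-B\|_2^2\le C\theta$.

The exceptional events contribute $o(1)$ to the risk, because $\|\hat B_\alpha\|\le4g$ and $\|B\|_2^2$ is uniformly integrable. Finally, $\theta\le C\log\log\alpha/\log\alpha$. ∎

### 8.4 Proof of Theorem 2

Constants may depend on $(\rho,g,\sigma_f,\sigma_y)$. We write $e_i$ for coordinate vectors, $e_{ij}=e_ie_j^\top$, and $\langle\cdot,\cdot\rangle$ for the Frobenius pairing.

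#### 8.4.1 Fisher information and the van Trees identity

Perturb $B$ in the direction $\dot B=\Gamma M$. Then $\dot G=G\Gamma$ and
$$M\dot\Sigma_tM^\top=\lambda_t(\Gamma+\Gamma^\top)+\sigma_f^2(\Gamma B^\top+B\Gamma^\top).$$
Since $B+M=I$, equation (2) gives $C_t\succeq\big(\lambda_t+\tfrac12\min(\sigma_f^2,\sigma_y^2)\big)I$. For any kernel, the Fisher information in this direction is therefore
$$\tfrac12\sum_t\|C_t^{-1/2}M\dot\Sigma_tM^\top C_t^{-1/2}\|_F^2\le CT\big(\|\Gamma+\Gamma^\top\|_F^2+\|\Gamma B^\top+B\Gamma^\top\|_F^2\big).\tag{11}$$

Condition on $A$. Let $V$ be a smooth vector field on the space of active weights, with $V$ and its derivatives of polynomial growth. Put
$$\Xi_V=\operatorname{div}V-\langle B,V\rangle/\sigma_w^2+\partial_V\log p(\mathcal D\mid B).$$
The likelihood is $|\det M|^T$ times the product of the $\mathcal N(0,C_t)$ densities at $My_t$. It is locally Lipschitz in $B$, and it and its gradient grow at most polynomially. For a linear functional $\ell$ and an estimator of finite risk, integration by parts against the Gaussian prior gives
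$$\mathbb E\big[\ell(\hat B-B)\,\Xi_V\big]=\mathbb E\,\ell(V)\tag{12}$$
whenever $\Xi_V$ is square integrable. Given $B$, the last term of $\Xi_V$ has mean zero, and its variance is the Fisher information in the direction $V$.

#### 8.4.2 Proof of (i)

Fix $i$ and delete row $i$ from $M$. Consider the span of the right singular vectors of the remaining matrix whose singular values are at least $s_0=g\rho/8$. Let $\mathcal W_i$ consist of the vectors in this span that are supported on $\{j:A_{ij}=1\}$.

By (5) and interlacing, the span has codimension at most $(\rho/4+o(1))N$ with probability tending to one. So $\dim\mathcal W_i\ge n:=\lfloor\rho N/2\rfloor$ with probability tending to one, uniformly in $i$. Choose orthonormal $w_1,\dots,w_n\in\mathcal W_i$ as measurable functions of $A$ and the other rows, and set them to zero if the dimension is too small.

The field $V=e_iw_j^\top$ does not depend on row $i$ of $W$, so it has zero divergence. It equals $\Gamma M$ with $\|\Gamma\|_F\le1/s_0$. Apply (12) in the variables of row $i$, with $\ell=\langle\cdot,V\rangle$. By Cauchy–Schwarz, (11) and $\mathbb E\|B\|^2\le C$,
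$$\mathbb E\langle\hat B-B,e_iw_j^\top\rangle^2\ge\frac{1-o(1)}{\sigma_w^{-2}+CT}.$$
Summing over the $Nn$ orthogonal directions gives $\mathcal R(\hat B)\ge N/(C(N+T))$ for large $N$. ∎

#### 8.4.3 Proof of (ii)

We use the coordinates $X=B/g$, whose off-diagonal entries are independent $\mathcal N(0,1/N)$. Fix $0<\eta\le\eta_0:=\min(1/10,\,1/(16g^2))$. Define $a_z$ and $\Phi_z$ with $X$ in place of $c$, and let $R_z=(a_z^*a_z+\eta^2)^{-1}a_z^*$. Then $\Phi_z^\top=\Phi_{\bar z}$ and $a_z\Phi_z=\eta^2R_z^*$.

All integrals are with respect to area on
$$\Omega=\{z:\ |z-i/2|\le1/4,\ \operatorname{Re}z\le0\},$$
and we often omit the subscript $z$. Real parts of matrices are entrywise. Constants in $O(\cdot)$ may depend on $\eta$, and polynomially on $\|X\|$, whose moments are bounded uniformly in $N$. The constants $C$ do not depend on $\eta$. By polynomial approximation, the normalized traces below converge in mean, uniformly in $z$, to their values at $c$.

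For a real matrix $E$, define
$$\Lambda(E)=\operatorname{Re}\int\Phi(E-E^\top)\Phi^\top,\qquad V_E=\big[\Lambda(E)-\operatorname{Diag}(\Lambda(E)M)\big]M,$$
where $\operatorname{Diag}$ keeps only the diagonal. The matrix $\Lambda(E)$ is skew-symmetric. Since $M_{ii}=1$, the field $V_E$ has zero diagonal and is admissible. The correction $E\mapsto\operatorname{Diag}(\Lambda(E)M)$ has rank at most $N$ and norm $O(1)$.

Apply (12) in the coordinates $X$, with the field $V_{e_{kl}}$ and the functional $X\mapsto X_{kl}$. Summing over $k,l$ and using Cauchy–Schwarz,
$$N\mathcal R(\hat B)\ge\frac{\big(\mathbb E\sum_{kl}(V_{e_{kl}})_{kl}\big)^2}{\mathbb E\|\Xi^0\|_F^2+\mathcal I}.\tag{13}$$
Here $\Xi^0_{kl}=\operatorname{div}V_{e_{kl}}-N\langle X,V_{e_{kl}}\rangle$, and $\mathcal I$ is the expected sum of the Fisher informations of these fields.

**The numerator.** Direct summation gives
$$\sum_{kl}(V_{e_{kl}})_{kl}=N^2\operatorname{Re}\int\tau(\Phi_z)\,\tau(\Phi_{\bar z}M)+O(N).$$
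We have $\tau(\Phi_{\bar z}M)=(1-g\bar z)\tau(\Phi_{\bar z})-g\tau(a_{\bar z}\Phi_{\bar z})$. At $c$, the bound (5) gives
$$\|a_z\Phi_z\|_2^2\le\eta^2\tau(\Phi_z)\le\eta^3.\tag{14}$$
So in the limit $\operatorname{Re}\tau(\Phi_{\bar z}M)\ge\eta/2-g\eta^{3/2}\ge\eta/4$ on $\Omega$. For large $N$, the numerator of (13) is at least $N^4\eta^4/C$.

**The Fisher information.** In (11), the diagonal corrections contribute $T\cdot O(N)$ in total. For $\Gamma=\Lambda(E)$ the first term vanishes. With $\tilde E=E-E^\top$, the second involves
$$\Lambda(E)X^\top-X\Lambda(E)=\operatorname{Re}\int\big[\Phi\tilde E(a\Phi)^\top-a\Phi\tilde E\Phi^\top\big].$$
The sum of its squared Frobenius norms over $E=e_{kl}$ is at most
$$16\,\Big\|\int a_z\Phi_z\otimes\Phi_z\Big\|_F^2=16N^2\iint\tau\big((a_z\Phi_z)^*a_w\Phi_w\big)\,\tau(\Phi_z\Phi_w).$$
Since $\tau(\Phi_z\Phi_w)\ge0$, the bound (14) gives
$$\limsup N^{-3}\mathcal I\le C\alpha\,\eta^3\,\mathfrak f_\eta^2.\tag{15}$$

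**The prior term.** Let $\mathcal A(F)=\operatorname{Re}\int\Phi^\top(FM^\top-MF^\top)\Phi$. Then
$$\langle F,V_E\rangle=\big\langle\mathcal A\big(F-\operatorname{Diag}(FM^\top)\big),E\big\rangle.$$
With $\partial_{ij}=\partial/\partial X_{ij}$, it follows that
$$\Xi^0=\sum_{i\ne j}(\partial_{ij}-NX_{ij})\big[\mathcal A(e_{ij})+gX_{ij}\mathcal A(e_{ii})\big].$$
The second summand contributes
$$g\sum_i\Big(N-1-N\sum_jX_{ij}^2\Big)\mathcal A(e_{ii})+g\sum_i\sum_jX_{ij}\,\partial_{ij}\mathcal A(e_{ii}).$$
The coefficients in the first sum are centered chi-squared variables of size $\sqrt N$. The second sum consists of $N$ directional derivatives, each of Frobenius norm $O(1)$. Both sums therefore have Frobenius norm $O(N)$ in root mean square. Adding the terms $\partial_{ii}\mathcal A(e_{ii})$ also costs $O(N)$. Up to such errors,
$$\Xi^0=\sum_{i,j}\partial_{ij}\mathcal A(e_{ij})-N\mathcal A(X),\qquad\mathcal A(X)=\operatorname{Re}\int\Phi^\top(X-X^\top)\Phi.$$

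We have $\partial_{ij}\Phi=-Re_{ij}\Phi-\Phi e_{ji}R^*$. Also $\sum_{ij}e_{ij}Ue_{ji}=\operatorname{tr}(U)I$ and $\sum_{ij}e_{ij}Ue_{ij}=U^\top$ for any matrix $U$. Up to $O(1)$ in operator norm, these give
$$\sum_{ij}\partial_{ij}\big[\Phi^\top e_{ij}M^\top\Phi\big]=-N\big[\tau(R)\,\Phi^\top M^\top\Phi+g\,\Phi^\top\Phi+\tau(M^\top\Phi)\,\Phi^\top R^*\big].$$
Subtracting the transpose removes the symmetric term $\Phi^\top\Phi$. Now use $M^\top-M=g(X-X^\top)$, $X-X^\top=a-a^\top$ and $a\Phi=\eta^2R^*$. Up to $O(N)$ in Frobenius norm,
$$\Xi^0=-N(Z-Z^\top),\qquad Z=\operatorname{Re}\int\chi(z)\,\Phi_{\bar z}R_z^*,\qquad\chi=\eta^2\big(1+g\tau(R)\big)+\tau(M^\top\Phi).$$
In the limit $|\chi|\le C\eta$, by (5) and $\|R\|\le1/\eta$.

On $\Omega$ we have $|z-\bar z|\ge1/2$. From $a_z-a_{\bar z}=\bar z-z$ and $R_za_z=1-\Phi_z$,
$$(\bar z-z)R_z\Phi_{\bar z}=\Phi_{\bar z}-\Phi_z\Phi_{\bar z}-R_za_{\bar z}\Phi_{\bar z}.$$
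Each term on the right has the form $\Phi_{z'}^{1/2}U_z\Phi_{\bar z}^{1/2}$, with $z'\in\{z,\bar z\}$ and $\|U_z\|\le1$. Factoring an integral of such terms into a row, a diagonal and a column operator, Hölder's inequality gives
$$\Big\|\int\Phi_{z'}^{1/2}U_z\Phi_{\bar z}^{1/2}\Big\|_2\le\sup_z\|U_z\|\ \Big\|\int\Phi_{z'}\Big\|_2^{1/2}\Big\|\int\Phi_{\bar z}\Big\|_2^{1/2}.$$
Absorbing the scalar $\bar\chi/(\bar z-z)$ into $U_z$, we obtain
$$\limsup N^{-3}\,\mathbb E\|\Xi^0\|_F^2\le C\eta^2\,\mathfrak f_\eta^2.\tag{16}$$

**Conclusion.** Inserting (15), (16) and Lemma 6(b) into (13),
$$\liminf_{N\to\infty}\mathcal R(\hat B)\ge\frac{\eta^2}{C(1+\alpha\eta)\,\mathfrak f_\eta^2}\ge\frac1{C(1+\alpha\eta)\log(2/\eta)}.$$
Taking $\eta=\eta_0/\alpha$ proves (ii). ∎

### 8.5 Proofs of the corollaries

**Corollary 3.** If $T/N$ is bounded along a subsequence, Theorem 2(i) bounds the risk below along it. If $T/N\to\infty$, Theorem 1 applies for every fixed large $\alpha$. A diagonal argument then gives $\alpha_N\to\infty$, with $\alpha_N\le N$, such that $r_N:=\mathcal R(\hat B_{\alpha_N})\to0$.

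Declare an arc when $|\hat B_{ij}|>t\sigma_w$. A mistake requires $|\hat B_{ij}-B_{ij}|>t\sigma_w$ or $|W_{ij}|\le2t\sigma_w$. The expected fraction of mistakes is thus at most $C(r_N/t^2+t)$, which vanishes for $t=r_N^{1/3}$. ∎

**Corollary 5.** The law of the process is determined by its autocovariances at lags zero and one,
$$\Gamma_0=2(XX^\top+I),\qquad\Gamma_1=XX^\top+X-X^\top-I.$$
Almost surely the eigenvalues of $X$ are distinct and nonzero, and no two sum to zero. Let $U$ be an orthonormal basis of the real invariant subspace of one real eigenvalue or one conjugate pair, so that $XU=UZ$. The equation $Z^\top P+PZ=I$ has a definite symmetric solution $P$.

The matrix $X'=X-UP^{-1}U^\top$ has the same skew part as $X$. It also satisfies $X'X'^\top=XX^\top$, because $ZP^{-1}+P^{-1}Z^\top=P^{-2}$. Since $Z-P^{-1}=-P^{-1}Z^\top P$, this operation negates the chosen eigenvalues and keeps the others. There are at least $N/2$ real eigenvalues and conjugate pairs in total, so iterating gives at least $2^{N/2}$ distinct matrices with the same law.

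On the event $\|X\|\le3$, the Hanson–Wright inequality and a net show that the sample autocovariances $\hat\Gamma_0,\hat\Gamma_1$ are within $C\alpha^{-1/2}$ of $\Gamma_0,\Gamma_1$ in operator norm, with probability tending to one. The matrix $iX$ converges in $*$-moments to a circular element. Take
$$s=\tfrac i2(\hat\Gamma_1-\hat\Gamma_1^\top),\qquad q=\tfrac12\hat\Gamma_0-I,\qquad\epsilon=\alpha^{-1/3}.$$
Minimize (4) over $Y\in i\mathbb R^{N\times N}$ with $\|Y\|\le3$, up to additive error $1$, and put $\hat X=-iY$. Lemma 8, applied to $iX$, gives $\|\hat X-X\|_2^2\le C\theta$ with probability tending to one. Uniform integrability gives the bound in expectation. ∎
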